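\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks[1]

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\widetilde{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\up}{{\uparrow}}
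\newcommand{\dn}{{\downarrow}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Nearly-Linear-Work Solvers for Packing and Covering LPs\\ Cannot Have Depth $\widetilde{O}(\frac{1}{\epsilon^{0.99}})$ Unless $\cP=\NC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing and covering linear programs with $N$ non-zeros can now be approximated to relative error $\epsilon$ with $\widetilde{O}(N/\epsilon)$ work and $\widetilde{O}(1/\epsilon)$ parallel depth. We show that no further polynomial acceleration is possible at nearly-linear work, unless all of polynomial time can be parallelized. Namely, if for some constant $\theta<1$ a deterministic algorithm has depth $\epsilon^{-\theta}\log^{O(1)}(N/\epsilon)$ and work $N\cdot\poly(1/\epsilon,\log N)$, then $\cP=\NC$. If it has this depth and arbitrary polynomial work, then $\PSPACE=\EXP$. The algorithm is any uniform family of Boolean circuits, with full access to the input. The same two consequences follow from a polynomial improvement on the accelerated rate $1/\sqrt{\alpha\epsilon}$ for the smoothened packing objective $f_\alpha$ of Diakonikolas and Orecchia, when $\alpha=\epsilon^\beta$ for a fixed rational $\beta\in[0,1]$. For any fixed $\delta>0$, we encode a circuit of size $S$ and depth $D$ as a packing LP of size $S^{1+O(1/\log\log S)}D^{O(1)}$ that needs to be solved only to accuracy $1/(D^{1+\delta}\log^{O(1)}S)$. The encoding is small enough for a faster solver to be applied to its own computation $\Theta(\log\log S)$ times.
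\end{abstract}

\section{Introduction}\label{sec:intro}

After the usual scaling, a packing linear program (LP) and its dual covering LP read:
\begin{align}
&\max\left\{\innp{\ones,\vx}:\ \mA\vx\le\ones,\ \vx\ge\zeros\right\},\tag{P}\label{eq:P}\\
&\min\left\{\innp{\ones,\vy}:\ \mA^T\vy\ge\ones,\ \vy\ge\zeros\right\},\tag{C}\label{eq:C}
\end{align}
where $\mA\in\mathbb{R}^{m\times n}$ is non-negative and has $N$ non-zero entries. We write $\opt$ for their common value. Since the work of Luby and Nisan \cite{LN93}, the goal has been to approximate $\opt$ to relative error $\epsilon$ with \emph{nearly-linear work}, meaning $N\cdot\poly(1/\epsilon,\log N)$, and with depth $\epsilon^{-\theta}\log^{O(1)}(N/\epsilon)$ for as small an exponent $\theta$ as possible.

Diakonikolas and Orecchia \cite{DO17} obtained $\theta=2$ by running dual averaging on a smoothened objective $f_\alpha$, which behaves like a $(1/\alpha)$-smooth function. They pointed out that this is the rate of an unaccelerated method and asked whether it can be accelerated. Diakonikolas and Kornowski \cite{DK26} recently reached $\theta=1$, and showed that this is optimal for deterministic algorithms that see $\mA$ only through matrix-vector products. However, as \cite{DO17} stresses when separating the parallel model from the distributed one, a parallel algorithm has global access to its input. It may sparsify, precondition, or solve small linear systems, and neither oracle nor locality arguments limit what it gains in this way.

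We show that the exponent $1$ cannot be lowered under the basic assumption of parallel complexity: \emph{a deterministic solver with nearly-linear work and any exponent $\theta<1$ implies $\cP=\NC$}. If the solver may use any polynomial amount of work, then $\theta<1$ implies $\PSPACE=\EXP$. Both statements extend to the smoothened objective $f_\alpha$ with $\alpha=\epsilon^\beta$, for any fixed rational $\beta\in[0,1]$, where the accelerated rate $1/\sqrt{\alpha\epsilon}$ takes the place of $1/\epsilon$. These results are collected in Theorem~\ref{thm:main}. They concern the exponent only, and leave factors of $\epsilon^{-o(1)}$ and $\log N$ undetermined.

The proof applies the solver to itself. We encode a circuit of depth $D$ as a packing LP with $1/\epsilon\approx D$ (Theorem~\ref{thm:reduction}). A solver with $\theta<1$, run on this LP, is a new circuit of depth about $D^\theta$ with the same output. Starting from a circuit of size $S$ and repeating $\Theta(\log\log S)$ times leaves poly-logarithmic depth. For this to work, the encoding must lose less than a factor $D^{\delta}$ in the accuracy, up to logarithms, for all $D\le S$. It must also be so economical that $\Theta(\log\log S)$ repetitions keep the size polynomial, for which even size $S^{1.01}$ would be too large. Most of the paper is devoted to meeting both requirements at once.

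\subsection{Related Work}

The exponent $\theta$ was $4$ in \cite{LN93,You01}. It was lowered to $3$ and then $2$ in \cite{AO15,MRWZ16,DO17}, and to $1$ in \cite{DK26}, whose algorithm uses $\widetilde O(N/\epsilon)$ arithmetic operations; that paper also reports an independent algorithm with the same bounds for packing. As for hardness, Trevisan and Xhafa \cite{TX98} showed that solving positive LPs exactly is $\cP$-complete, and Kyng, Wang, and Zhang \cite{KWZ20} ruled out $\widetilde O(N/\epsilon^{0.165})$ total work under a hypothesis on sparse linear systems. Kalai, Raz, and Regev \cite{KRRe16} used no-signaling proofs to show, by reductions of quasi-polynomial size, that approximating general LPs is hard for $\cP$ even when the polytope is fixed in advance. None of these results determines the exponent in the depth.

Our encoding is closest to the sum-check protocols \cite{LFKN92} for verifiers with little memory. Fortnow and Lund \cite{FL93} gave public-coin polynomial-time verifiers that use logarithmic space for $\NC$ and $o(\log^2)$ space for $\cP$. Goldwasser, Kalai, and Rothblum \cite{GKR15} obtained logarithmic space for $\cP$, with messages that are too long to index the variables of a polynomial-size LP.

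We borrow several ideas. The LP describes locally consistent distributions, as in \cite{SA90}. Reasoning conditionally on the correctness of a short hash of each layer comes from Kalai, Raz, and Rothblum \cite{KRR14}. Arithmetizing a hypercube computation with a tensor code comes from \cite{BFLS91,Spi96}, folding an inner product from \cite{BCCGP16}, and counting roots with multiplicity from \cite{DKSS13}. Amplifying a small speedup by self-reduction is in the spirit of \cite{AK10}. To our knowledge, the fingerprint of Section~\ref{sec:fp}, the use of Taylor coefficients in Section~\ref{sec:gap} to keep the LP almost linear in size, and the consequences for parallel solvers are new.

\subsection{Notation and Preliminaries}

\paragraph{Notation.} Logarithms are in base $2$. A \emph{circuit} is a Boolean circuit with fan-in at most two. In the circuit value problem, which is $\cP$-complete \cite{Lad75}, we are given a circuit whose inputs are constant gates and must compute its output. We say that a map is \emph{in $\NC$} if it is computed by uniform circuits of polynomial size and poly-logarithmic depth.

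\paragraph{Solvers.} A \emph{solver} is a family of circuits, one for each $N$ and each $\epsilon=2^{-i}$, constructible in space $O(\log(N/\epsilon))$. It reads the list of non-zeros of the matrix, which are rationals of $O(\log N)$ bits, and outputs the optimal value up to a factor in $[1-\epsilon,1+\epsilon]$. Its \emph{work} is its size. An algorithm that returns an approximate solution of either (\ref{eq:P}) or (\ref{eq:C}) gives a solver by one summation. Deterministic PRAM algorithms with words of poly-logarithmic length are included: simulating the memory with sorting networks multiplies the depth by a poly-logarithmic factor, and the work by a polynomial in the depth and in $\log(N/\epsilon)$.

\paragraph{Hypercube Programs.} A \emph{hypercube program} on the set of cells $\F_2^{p}$ starts from the state $a_0\equiv0$. For $t=1,\dots,T$ it sets
\[
a_t(z)=g_{t,z}\big(a_{t-1}(z),\,a_{t-1}(z+e_t)\big),
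\]
where $e_t\in\F_2^p$ and the functions $g_{t,z}:\F_2^2\to\F_2$ are part of the program.

\begin{proposition}\label{prop:cube}
Given a circuit with $S$ gates, a bound $D\le S$ on its depth, and $p$ with $8S\le 2^p\le S^{O(1)}$, one can construct in $\NC$ a hypercube program on $\F_2^p$ with $T=O(D\log^3S)$ steps such that $a_{T-1}$ is identically equal to the output of the circuit, and $g_{T,z}(a,a')=a$ for all $z$.
\end{proposition}

\paragraph{Smoothing.} For $\alpha\in(0,1]$, the smoothened packing objective of \cite{DO17} for a non-negative matrix $\mB$ is
\begin{equation}\label{eq:falpha}
f_\alpha(\vx)=-\innp{\ones,\vx}+\frac{\alpha}{1+\alpha}\sum_{i=1}^m(\mB\vx)_i^{\frac{1+\alpha}{\alpha}},\qquad \vx\ge\zeros.
\end{equation}
It ranges from a non-negative least squares problem at $\alpha=1$ to the packing LP as $\alpha\to0$. One gap problem underlies the whole range. Call $\mA\in\{0,1\}^{m\times n}$ \emph{exact} if $\mA\vx=\ones$ for some $\vx\ge\zeros$, and \emph{$\frac1E$-far} if $\|\mA\vx-\ones\|_1\ge m/E$ for all $\vx\ge\zeros$.

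\begin{proposition}\label{prop:smooth}
Let $\mA\in\{0,1\}^{m\times n}$ have no zero column, let $\Delta$ be its largest column sum, and let $\mB$ be obtained by scaling every column to have sum $\Delta$. For the problems with matrix $\mB$:
\begin{enumerate}
\item (Packing and covering.) If $\mA$ is exact, then $\opt=m/\Delta$. If $\mA$ is $\frac1E$-far, then $\opt\le(1-\frac1E)m/\Delta$.
\item (Smoothened objective.) Let $v_\alpha=m\Delta^{-1-\alpha}/(1+\alpha)$. If $\mA$ is exact, then $-\min f_\alpha=v_\alpha$. If $\mA$ is $\frac1E$-far, then $0\le-\min f_\alpha\le\big(1-\min\{\frac1{4\alpha E^2},\frac1{8E}\}\big)v_\alpha$.
\end{enumerate}
\end{proposition}
Both propositions are proved in the appendix.

\section{Reduction and Depth Analysis}

Algorithm~\ref{algo:flatten} (\textsc{FlattenCircuit}) evaluates an arbitrary circuit with the help of a solver whose exponent is $\theta<1$. It relies on the reduction of Theorem~\ref{thm:reduction}, which turns a circuit into a matrix that is exact if the output is $1$ and $\frac1E$-far otherwise. We build the reduction in Sections~\ref{sec:tests}--\ref{sec:gap} and analyze the algorithm in Section~\ref{sec:boot}.

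\begin{algorithm}
\caption{\textsc{FlattenCircuit}($\cC$)}\label{algo:flatten}
\begin{algorithmic}[1]
\State Parameters: $\delta>0$ such that $\vartheta=(1+\delta)\theta<1$
\State Initialization: $D=\mathrm{size}(\cC)$, $\ell=\lceil\log D\rceil$
\For{$i=1,\dots,\lceil\log\ell/\log(1/\vartheta)\rceil$}
\State Compute $(\mA,E)$ from $(\cC,D)$ by Theorem~\ref{thm:reduction}, and scale $\mA$ to $\mB$ as in Proposition~\ref{prop:smooth}
\State $\cC=$ the solver with input $\mB$ hard-wired, followed by the test ``exact or $\frac1E$-far''
\State $D=$ the bound on the depth of $\cC$
\EndFor
\State\Return the output of $\cC$, evaluated in $D$ parallel rounds
\end{algorithmic}
\end{algorithm}

In the usual gate-by-gate LP, the error at a gate is bounded by the sum of the errors at its inputs, and so it can double at each layer. We will instead track one number per layer: the weight that a solution of the LP places on the correct hash of the whole layer. This number will drop by an additive $O(1/T)$ in each of the $T$ steps of the hypercube program, plus an amount proportional to the violation of the constraints for that step.

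\paragraph{Parameters.} Fix a circuit with $S$ gates and depth at most $D\le S$, and a large constant $C$. By adding dummy gates we may assume that $L=\lceil\log S\rceil$ is large in terms of $C$. Let $h$ be the largest power of two with $h\le L^{1/4}$, and let $\nu$ be the least integer with $h^\nu\ge8S$, so that $\nu=\Theta(L/\log L)$. Let $\F$ be the smallest field of characteristic two with $|\F|\ge L^{C+1}$. Fix an additive subgroup $H\subset\F$ of size $h$, and apply Proposition~\ref{prop:cube} with $H^\nu$ as the set of cells. Finally, set
\begin{equation}\label{eq:params}
\gamma=L^{-C},\qquad K=\left\lceil\frac{2\log T}{C\log L}\right\rceil,\qquad \Lambda=L^K\le L\,T^{2/C},\qquad \lambda=\frac{L}{\log L}+\log D .
\end{equation}
We can afford to lose factors $\Lambda^{O(1)}$ in the accuracy and $2^{O(\lambda)}$ in the size. Constants hidden in $O(\lambda)$ may depend on $C$. Those in $\Lambda^{O(1)}$, $L^{O(1)}$, and $O(K)$ do not. Note that $O(K+h^2)$ field elements occupy $O(\lambda)$ bits.

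\subsection{Local Tests and the Constraint Matrix}\label{sec:tests}

We work with a supply of independent uniform bits, called \emph{coins}. An \emph{item} consists of a name, a set of coins called its \emph{address}, and a \emph{true value}, which is a tuple of field elements determined by the circuit and by the coins in the address. The reduction never computes true values. We call a quantity \emph{explicit} if it can be computed in $\NC$ from the description of the circuit and the coins.

A \emph{view} is a set of items, and its address is the union of their addresses. A \emph{label} of a view assigns to each item a tuple of the appropriate length. An item is \emph{right} in a label if it is assigned its true value. We use the name $X$ of an item also for the indicator that it is right, and write $\ol X=1-X$.

\begin{definition}
A \emph{test} $(U,V,g)$ consists of views $U,V$ and an explicit map $g$ from labels of $U$ to labels of $V$, which may depend on the coins and always sends the true label to the true label. The test \emph{certifies} a function $\varphi:\{0,1\}^V\to[-4,4]$ if, for every value of the address of $U$ and every label $\sigma$ of $U$, the expectation over the remaining coins of $\varphi$, evaluated at the indicators of $g(\sigma)$, is non-negative. The test is \emph{small} if $V$ has $O(K)$ items, labels of $U$ and $V$ have $O(\lambda)$ bits, and $U,V,g$ together involve $L+O(\lambda)$ coins.
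\end{definition}

\paragraph{The Matrix.} A list of tests defines a matrix $\mA$ as follows. Consider all views $W$ such that $W=U$ or $W\subseteq V$ for some test $(U,V,g)$. There is a variable $x_{W,\omega,\sigma}$ for each such view, each value $\omega$ of its address, and each label $\sigma$. In particular, the empty view has a single variable $x_\emptyset$. We make one exception. The item $\mathsf{out}$ has an empty address and the output of the circuit as its true value, and for the view $\{\mathsf{out}\}$ we keep only the variable with label $1$. Missing variables are read as zero.

There is a \emph{block} of rows for each test $(U,V,g)$ and each $W\subseteq V$. Let $g_W$ be $g$ followed by restriction to $W$, and regard labels of $W$ as bit strings. For each value of the coins of the test and each $\F_2$-affine function $\chi$ from labels of $W$ to $\{0,1\}$, the block has the row
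\begin{equation}\label{eq:row}
R_\chi=\sum_{\sigma':\,\chi(\sigma')=0}x_{W,\omega',\sigma'}+\sum_{\sigma:\,\chi(g_W(\sigma))=1}x_{U,\omega,\sigma},
\end{equation}
where $\omega'$ and $\omega$ are the addresses that these coins give to $W$ and $U$. In all our tests $g$ leaves the items of $U\cap V$ unchanged, so the coefficients are in $\{0,1\}$ even when $W=U$. The number of rows in a block is a power of two, and we repeat rows until all blocks are as long as the longest one. No column is zero.

\paragraph{The Pseudo-Expectation.} Fix $\vx\ge\zeros$. The \emph{violation} of a block is the average of $|(\mA\vx)_i-1|$ over its rows. The violation of a set of tests is the sum of the violations of their blocks. Let $\eta$ be the violation of all tests, so that
\begin{equation}\label{eq:eta}
\frac{\|\mA\vx-\ones\|_1}{m}=\frac{\eta}{\text{number of blocks}}.
\end{equation}
We want a lower bound on $\eta$, so assume that $\eta\le1/4$. Half of the rows of a block with $W=\emptyset$ equal $x_\emptyset$, and hence $x_\emptyset\ge1/2$. Writing $\tau_W$ for the true label of $W$, define
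\[
\PP\Big[\prod_{X\in W}X\Big]=\frac{\Ex_\omega\big[x_{W,\omega,\tau_W}\big]}{x_\emptyset}\ \ge 0,
\]
and extend $\PP$ linearly to functions of the indicators through their multilinear expansions. Thus $\PP[1]=1$.

\begin{lemma}\label{lem:tests}(Completeness and local soundness.)
\begin{enumerate}
\item If the circuit outputs $1$, then $\mA$ is exact. If it outputs $0$, then $\PP[\mathsf{out}]=0$.
\item If a small test with violation $\eta'$ certifies $\varphi$, then $\PP[\varphi]\ge-2^{O(K)}\eta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the output is $1$, set the variables of true labels to $1$ and all others to $0$. Then (\ref{eq:row}) equals $1$, whichever value $\chi(\tau_W)$ takes. If the output is $0$, the true label of $\{\mathsf{out}\}$ has no variable.

For the second part, fix $W\subseteq V$ and the coins, and let $\chi$ be uniformly random. The bit $\chi(\tau_W)$ is uniform, and it is independent of $\chi(\sigma')$ for each $\sigma'\neq\tau_W$. Therefore:
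\[
2\,\Ex_\chi\big[(-1)^{\chi(\tau_W)}(R_\chi-1)\big]=x_{W,\omega',\tau_W}-\sum_{\sigma:\,g_W(\sigma)=\tau_W}x_{U,\omega,\sigma}.
\]
The left-hand side has absolute value at most $2\,\Ex_\chi|R_\chi-1|$. Expand $\varphi=\sum_{W\subseteq V}c_W\prod_{X\in W}X$, where $|c_W|\le4\cdot2^{|V|}$. Multiplying by $c_W$, summing over $W$, and averaging over the coins:
\[
x_\emptyset\,\PP[\varphi]\ \ge\ \Ex\Big[\sum_\sigma x_{U,\omega,\sigma}\,\varphi(g(\sigma))\Big]-8\cdot2^{|V|}\eta'.
\]
The expectation on the right is non-negative, as we see by conditioning on $\omega$ and using $\vx\ge\zeros$.
\end{proof}

Tests will be added in \emph{groups} of $\Lambda^{O(1)}$ tests. When discussing a group with violation $\eta'$, we write
\[
a\lesssim b\quad\text{for}\quad a\le b+\Lambda^{O(1)}(\eta'+\gamma^K),
\qquad\text{and}\qquad
Y\Rightarrow X\quad\text{for}\quad\PP[Y\ol X]\lesssim0 .
\]
Here and below, $Y$ is a product of at most two indicators. We will add up $\Lambda^{O(1)}$ such inequalities at a time, and nest such sums only to a bounded depth, so the hidden exponents remain absolute constants.

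A function that is non-negative pointwise is certified by the identity test on its items. Whenever we use an inequality of this kind, it is understood that the identity test is added to the group. For example, $Y\le X+Y\ol X$ shows that $Y\Rightarrow X$ implies $\PP[Y]\lesssim\PP[X]$. In the next two lemmas, we assume that the given items and coefficients together involve $L+O(\lambda)$ coins.

\begin{lemma}\label{lem:compose}(Short computations.)
Let $X,X_1,\dots,X_c$ be items of total length $O(\lambda)$ bits, with $c\le L^{O(1)}$, such that the true value of $X$ is an explicit function of those of $X_1,\dots,X_c$. If $Y\Rightarrow X_i$ for all $i$, then $Y\Rightarrow X$ after adding $L^{O(1)}$ small tests.
\end{lemma}
\begin{proof}
We may assume that $X$ does not occur in $Y$. For $c\le2$, let $U$ consist of the $X_i$ and the items of $Y$, and let $g$ append the value of $X$ computed from the $X_i$. This certifies $\sum_iY\ol{X_i}-Y\ol X$. For larger $c$, introduce the tuples $(X_1,\dots,X_i)$ as new items and apply this case $c$ times.
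\end{proof}

\subsection{Fingerprints of Long Vectors}\label{sec:fp}

A label has room for only $O(\lambda)$ bits, but we need to argue that vectors of length $2^{O(\lambda)}$ are right. We now construct a short linear fingerprint that can stand in for such a vector. Let $\nu$ be as above, and set
\begin{equation}\label{eq:kappa}
\kappa=2\nu+2\lceil\log(8T)\rceil,\qquad e_0=\left\lceil\frac{\nu+4\kappa+2}{\log(h/2)}\right\rceil .
\end{equation}
Every vector that we fingerprint has length at most $2^{\nu+4\kappa+2}$, and is padded with zeros to length $2(h/2)^{e_0}$. Note that $\kappa=O(\lambda)$ and $e_0+2K<L$.

For $s\in\F$, let $\fold_s$ be the linear map that shortens a vector by a factor of $h$ according to $(\fold_s\vv)_a=\sum_{c=0}^{h-1}s^c\,v_{ha+c}$. Folding repeatedly at random points destroys a non-zero vector with probability $1/\poly(L)$, which is far larger than $1/T$. Our fingerprint therefore also carries the unfolded vector forward, so that a failed fold can be tried again with the next coins.

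A \emph{seed} is a uniformly random $\vs\in\F^{e_0+2K}$. It consists of $O(\lambda)$ coins. Given $\vb$, define vectors $\vv_{t,e}$ of length $2(h/2)^e$, for times $0\le t\le e_0+2K$ and heights $e\ge0$, by $\vv_{0,e_0}=\vb$, $\vv_{0,e}=\zeros$ for $e\ne e_0$, and
\begin{equation}\label{eq:stack}
\vv_{t,e}=\big(\fold_{s_t}\vv_{t-1,e+1},\ \vv_{t-1,e-1}\big).
\end{equation}
The first half of (\ref{eq:stack}) has length $(h/2)^e$. The second half is padded with zeros to the same length, and is zero for $e=0$. The \emph{fingerprint} $\fp_\vs(\vb)\in\F^K$ lists the first entries of $\vv_{e_0+2k,0}$ for $k=0,\dots,K-1$. It is an explicit linear function of $\vb$.

\begin{lemma}\label{lem:fp}(A right fingerprint stands for a right vector.)
Let $\vb$ be a vector determined by the circuit and by coins other than $\vs$, and let $F$ be an item with true value $\fp_\vs(\vb)$. Let $X$ be an item with $O(\lambda)$ bits, each entry of whose true value is a polynomial of degree at most two in $\vb$, with explicit coefficients that do not depend on $\vs$. If $Y\Rightarrow F$, then $Y\Rightarrow X$ after adding $\Lambda^{O(1)}$ small tests. In particular, $F\Rightarrow X$.
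\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compose}, it suffices to treat one entry and to drop its constant term. So let the true value of $X$ be $\innp{\vu,\vb}$, where $\vu$ is an explicit affine function of $\vb$. Draw new coins $\rho\in\F^{e_0+2K}$.

\emph{The tree of claims.} Consider walks $\pi$, written as words over $\{\dn,\up\}$, that start at height $e_0$ and stop as soon as they reach height $0$ or have gone up $K$ times. They have length at most $e_0+2K$. Together with their prefixes, they form a binary tree with at most $L^{K+1}$ nodes, since a node is determined by its length and the positions of its up-steps. For a node $\pi$ of length $t$ that ends at height $e$, put $\vv_\pi=\vv_{t,e}$. Define $\vu_\pi$, of the same length as $\vv_\pi$, by $\vu_\emptyset=\vu$ and
\[
\vu_{\pi\dn}=(\fold_{\rho_{t+1}}\vu_\pi,\ \zeros),\qquad \vu_{\pi\up}=(\zeros,\ \vu_\pi),
\]
padded as in (\ref{eq:stack}). Let $X_\pi$ be an item with true value $\innp{\vu_\pi,\vv_\pi}$, where $X_\emptyset=X$. For an internal node, let $M_\pi$ be an item whose true value is the $h\times h$ matrix with entries $\sum_a(\vu_\pi)_{ha+c}(\vv_\pi)_{ha+c'}$. The addresses of $X_\pi$ and $M_\pi$ contain only the first $t$ entries of $\vs$ and $\rho$. By (\ref{eq:stack}), the true values satisfy:
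\begin{equation}\label{eq:claims}
X_\pi=\operatorname{tr}M_\pi,\qquad X_{\pi\dn}=\sum_{c,c'}\rho_{t+1}^{\,c}\,s_{t+1}^{\,c'}\,(M_\pi)_{cc'},\qquad X_{\pi\up}=X_\pi .
\end{equation}

Returning to indicators, let $W_\pi=\prod\ol{X_{\pi'}}\,X_{\pi'\dn}$, where the product is over all $\pi'$ such that $\pi'\up$ is a prefix of $\pi$. This says that at each up-step of $\pi$, a wrong claim was folded into a right one. The test that obtains $X_{\pi\up}$ by copying $X_\pi$ certifies the inequality
\[
Y\,W_\pi\ol{X_\pi}\ \le\ Y\,W_{\pi\dn}\ol{X_{\pi\dn}}+Y\,W_{\pi\up}\ol{X_{\pi\up}},
\]
whose two terms cover the cases in which $X_{\pi\dn}$ is wrong and right, respectively. Summing over the tree:
\begin{equation}\label{eq:leaves}
\PP[Y\ol X]\ \lesssim\sum_{\text{leaves }\pi}\PP\big[Y\,W_\pi\ol{X_\pi}\big].
\end{equation}

\emph{Leaves with $K$ up-steps.} Let $\pi'$ be an internal node of length $t$. Consider the test whose view $U$ consists of $M_{\pi'}$ and the items of $W_{\pi'}$, and whose map appends $X_{\pi'}$ and $X_{\pi'\dn}$ according to (\ref{eq:claims}). The address of $U$ contains neither $\rho_{t+1}$ nor $s_{t+1}$. If a label of $U$ makes $X_{\pi'}$ wrong, then its matrix is wrong. The error in $X_{\pi'\dn}$ is then a non-zero polynomial in $(\rho_{t+1},s_{t+1})$ of total degree less than $2h$, and vanishes with probability at most $2h/|\F|\le\gamma$. So the test certifies $\gamma W_{\pi'}-W_{\pi'\up}$. Since $W_{\pi'\dn}=W_{\pi'}$, a leaf $\pi$ with $K$ up-steps has
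\[
\PP\big[Y\,W_\pi\ol{X_\pi}\big]\lesssim\PP[W_\pi]\lesssim\gamma^K\lesssim0 .
\]
Observe that $Y$, which may depend on $\vs$, was dropped before the randomness of $\vs$ was used.

\emph{Leaves at height $0$.} Here $\vu_\pi=(u_\pi,0)$ for a scalar $u_\pi$, and the true value of $X_\pi$ is $u_\pi$ times an entry of $\fp_\vs(\vb)$. If $\vu$ does not depend on $\vb$, then $u_\pi$ is explicit, and $Y\Rightarrow X_\pi$ by Lemma~\ref{lem:compose}. All terms of (\ref{eq:leaves}) are then $\lesssim0$, which proves the lemma for polynomials of degree at most one. In general, $u_\pi$ is an affine function of $\vb$ whose coefficients depend on $\rho$ but not on $\vs$. Regard it as an item. The case just proved, with new coins in place of $\rho$, gives $Y\Rightarrow u_\pi$. Lemma~\ref{lem:compose} then gives $Y\Rightarrow X_\pi$ again.

Each test has at most $2K+O(1)$ items, of which all but $O(1)$ are single field elements, and it uses $O(\lambda)$ new coins. So all tests are small.
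\end{proof}

\subsection{The Gap and the Size of the LP}\label{sec:gap}

We cannot apply Lemma~\ref{lem:fp} to a whole state of the hypercube program, since the seed would have a large constant times $L$ bits. We first compress the state to length $2^{O(\lambda)}$, using only $L+O(\lambda)$ coins. For this we take Taylor coefficients of a low-degree extension at a random point of a grid that is barely larger than $H^\nu$.

For $a:H^\nu\to\F$, let $\hat a$ be the polynomial with individual degrees less than $h$ that agrees with $a$ on $H^\nu$. Write $g_{t,z}(a,a')=c_0(z)+c_1(z)a+c_2(z)a'+c_3(z)aa'$, and define $G_0=0$ and
\begin{equation}\label{eq:G}
G_t(Z)=\hat c_0(Z)+\hat c_1(Z)\,\hat a_{t-1}(Z)+\hat c_2(Z)\,\hat a_{t-1}(Z+e_t)+\hat c_3(Z)\,\hat a_{t-1}(Z)\,\hat a_{t-1}(Z+e_t).
\end{equation}
The polynomial $G_t$ agrees with $a_t$ on $H^\nu$ and has individual degrees less than $d=4h$. By Proposition~\ref{prop:cube}, $G_T$ is the constant polynomial equal to the output of the circuit.

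For a multi-index $\mu$, let its \emph{weight} be $\|\mu\|=\sum_j\lceil\log(\mu_j+1)\rceil$, the total number of binary digits of its entries. We encode $\mu$ by writing a $1$ before each digit and a $0$ after each entry. A multi-index of weight at most $2\kappa$ then fits in $\nu+4\kappa$ bits, and we use these encodings as coordinates of vectors.

Fix $R\subset\F$ with $|R|=2d$, and draw independent uniform points $r^{(0)},\dots,r^{(T)}\in R^\nu$. Let $\vb_t$ list the coefficients of $Z^\mu$ in $G_t(r^{(t)}+Z)$ for $\|\mu\|\le\kappa$. Let $F_t$ be the item whose true value is the fingerprint of $\vb_t$ under a seed of its own.

\begin{lemma}\label{lem:main}(Main Lemma.)
For each $t\in\{1,\dots,T\}$, there is a group of $\Lambda^{O(1)}$ small tests for which $\PP[F_{t-1}]\lesssim\PP[F_t]+\frac1{8T}$.
\end{lemma}

Before proving the Main Lemma, we show that it yields the reduction.

\begin{theorem}\label{thm:reduction}
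For every constant $\delta>0$, there is a map in $\NC$ that takes a circuit with $S$ gates and a bound $D\le S$ on its depth, and returns a number $E$ and a $0/1$ matrix $\mA$ with no zero column, such that:
\begin{enumerate}
\item $\mA$ has at most $S^{1+O(1/\log\log S)}D^{O(1)}$ rows and non-zeros, with constants depending on $\delta$;
\item $E\le D^{1+\delta}\log^{O(1)}S$;
\item $\mA$ is exact if the circuit outputs $1$, and $\frac1E$-far if it outputs $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the $T$ groups from Lemma~\ref{lem:main}, and two more. The true value of $F_0$ is zero, so a test with $U=\emptyset$ gives $1\lesssim\PP[F_0]$. The output is an entry of $\vb_T$, so Lemma~\ref{lem:fp} gives $\PP[F_T]\lesssim\PP[\mathsf{out}]$. Let $\mA$ be the matrix of all these tests.

There are $T\Lambda^{O(1)}\le2^{O(\lambda)}$ blocks. Each has $2^{L+O(\lambda)}$ rows, and each row has $2^{O(\lambda)}$ non-zeros. This proves the first part. The list of tests depends only on $S$ and $D$. The coefficients of their maps are obtained from the hypercube program and the coins by interpolation, Taylor expansion, and $O(L)$ folds, applied to vectors and matrices of size $S^{O(1)}$. Hence they are explicit, and $\mA$ can be constructed in $\NC$.

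If the output is $1$, then $\mA$ is exact by Lemma~\ref{lem:tests}. Suppose that it is $0$, and let $\vx\ge\zeros$ have total violation $\eta\le1/4$. Chaining the $T+2$ inequalities and using $\PP[\mathsf{out}]=0$, we get, for an absolute constant $c_0$:
\[
1\le\frac18+\Lambda^{c_0}\big(\eta+(T+2)\gamma^K\big).
\]
By (\ref{eq:params}), $T\le\Lambda^{C/2}$ and $\gamma^K=\Lambda^{-C}$. For $C\ge2c_0+2$ it follows that $\Lambda^{c_0}(T+2)\gamma^K\le3/\Lambda\le1/8$, and so $\eta\ge\frac34\Lambda^{-c_0}$. By (\ref{eq:eta}), $\mA$ is $\frac1E$-far for some $E=T\Lambda^{O(1)}\le T^{1+O(1/C)}L^{O(1)}$. Since $T=O(DL^3)$, the second part holds when $C$ is large enough in terms of $\delta$.
\end{proof}

\paragraph{Proof of the Main Lemma.}
Write $r=r^{(t)}$ and $r'=r^{(t-1)}$. A small test cannot contain both points, so we pass from $r$ to $r'$ one coordinate at a time. Because $R$ is so small, a wrong univariate polynomial may well take the right value at the new coordinate. It is unlikely to be right to a high order, though. We show that the weight of the first wrong Taylor coefficient behaves as if it increased by a geometric random variable at each coordinate (Proposition~\ref{prop:axis}), and then check that $\nu$ such increments rarely exceed $\kappa$.

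The polynomial $\hat a_{t-1}(Z)$ is obtained from $G_{t-1}$ by reducing modulo $\prod_{z\in H}(Z_j-z)$ in each variable $Z_j$. The polynomial $\hat a_{t-1}(Z+e_t)$ is obtained by reducing and then shifting in each variable. Let $\Gamma_j$ be the pair of polynomials that results from applying these two operations to $G_{t-1}$ in the variables $Z_{j+1},\dots,Z_\nu$ only. Thus
\[
\Gamma_0=\big(\hat a_{t-1}(Z),\,\hat a_{t-1}(Z+e_t)\big),\qquad\Gamma_\nu=(G_{t-1},G_{t-1}),
\]
and $\Gamma_{j-1}$ is obtained from $\Gamma_j$ by explicit linear maps that act on the variable $Z_j$ alone.

For $0\le j\le\nu$ and $0\le k\le\kappa$, let $\vb_{j,k}$ list the Taylor coefficients of both polynomials of $\Gamma_j$ at the point $(r'_1,\dots,r'_j,r_{j+1},\dots,r_\nu)$, for all $\mu$ with $\|\mu_{\le j}\|\le k$ and $\|\mu_{>j}\|\le\kappa$. Let $F_{j,k}$ be its fingerprint under a seed of its own. Put $p_{j,k}=\PP[F_{j,k}]$, and $p_{j,k}=1$ for $k<0$.

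Each test below involves at most $\nu+1$ of the coordinates of $r$ and $r'$, and a bounded number of seeds. As $(\nu+1)\log|R|=\nu\log h+O(\nu)=L+O(\lambda)$, the requirement on the number of coins is always met.

\begin{proposition}\label{prop:axis}(Change of one coordinate.)
For $1\le j\le\nu$ and $0\le k\le\kappa$, adding $\Lambda^{O(1)}$ small tests gives
\[
p_{j,k}\lesssim\sum_{i\ge0}2^{-i-1}\,p_{j-1,k-i}.
\]
\end{proposition}
\begin{proof}
For $0\le l\le k$, expand both polynomials of $\Gamma_j$ around $r'_{<j}$ and $r_{>j}$ in all variables except $Z_j$, and list the coefficients with $\|\mu_{<j}\|\le l$ and $\|\mu_{>j}\|\le\kappa$. This is a vector of polynomials in $Z_j$, which we write as $\sum_{a<d}Z_j^a\,\vc_{l,a}$. Draw one new seed $\vs$. Then $\sum_{a<d}Z_j^a\,\fp_\vs(\vc_{l,a})$ is a list of $K$ univariate polynomials. Make them items $Q_{lK+1},\dots,Q_{lK+K}$, and say that they have \emph{level} $l$.

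A label has room for one of these polynomials, but possibly not for all of them. For $1\le i\le(k+1)K$, let $\Phi_i$ be the fingerprint, under a seed of its own, of the list of all coefficients of $Q_1,\dots,Q_i$. Let $\Phi_0=1$. The addresses of $Q_i$ and $\Phi_i$ do not contain $r'_j$. If $Q_i$ has level $l$, let $J_i$ be the item that lists its first $\min\{2^{k-l},d\}$ Taylor coefficients at $r'_j$. We need five facts.
\begin{enumerate}
\item[(a)] $\Phi_i\Rightarrow\Phi_{i-1}$ and $\Phi_i\Rightarrow Q_i$. This is Lemma~\ref{lem:fp}.
\item[(b)] $\Phi_{i-1}Q_i\Rightarrow\Phi_i$. Indeed, the true value of $\Phi_i$ is the sum of a linear function of $Q_1,\dots,Q_{i-1}$ and a linear function of $Q_i$. Apply Lemma~\ref{lem:fp} to the first summand, and then Lemma~\ref{lem:compose}.
\item[(c)] $F_{j,k}\Rightarrow J_i$. Indeed, an exponent $\mu_j<2^{k-l}$ has weight at most $k-l$, so $J_i$ is an explicit linear function of $\vb_{j,k}$, and Lemma~\ref{lem:fp} applies.
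\item[(d)] $\Phi_{(l+1)K}\Rightarrow F_{j-1,l}$. For each $a$, the entries of $\fp_\vs(\vc_{l,a})$ are coefficients of the polynomials of level $l$, so Lemma~\ref{lem:fp} gives $\Phi_{(l+1)K}\Rightarrow\fp_\vs(\vc_{l,a})$. The vector $\vb_{j-1,l}$, and with it the true value of $F_{j-1,l}$, is a sum over $a<d$ of explicit linear functions of $\vc_{l,a}$ that do not depend on $\vs$. A second application of Lemma~\ref{lem:fp} handles each summand, and Lemma~\ref{lem:compose} adds them up one at a time.
\item[(e)] $\PP[\Phi_{i-1}\ol{Q_i}J_i]\lesssim2^{l-k-1}\,\PP[\Phi_{i-1}\ol{Q_i}]$. Use the test with $U=\{\Phi_{i-1},Q_i\}$ whose map appends $J_i$. A non-zero polynomial of degree less than $d$ has at most $d/2^{k-l}$ roots of multiplicity at least $2^{k-l}$. The point $r'_j$ is uniform among $2d$ points and is not in the address of $U$.
\end{enumerate}
For $Q_i$ of level $l$, we split according to whether $Q_i$ is right. Using (b) and (c), then (e), and then (a):
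\begin{align*}
\PP[F_{j,k}\Phi_{i-1}]&=\PP[F_{j,k}\Phi_{i-1}Q_i]+\PP[F_{j,k}\Phi_{i-1}\ol{Q_i}]\\
&\lesssim\PP[F_{j,k}\Phi_i]+\PP[\Phi_{i-1}\ol{Q_i}J_i]\\
&\lesssim\PP[F_{j,k}\Phi_i]+2^{l-k-1}\big(\PP[\Phi_{i-1}]-\PP[\Phi_{i-1}Q_i]\big)\\
&\lesssim\PP[F_{j,k}\Phi_i]+2^{l-k-1}\big(\PP[\Phi_{i-1}]-\PP[\Phi_i]\big).
\end{align*}
Let $q_l=\PP[\Phi_{(l+1)K}]$, so that $q_{-1}=1$. Summing over $i$ and using $\PP[F_{j,k}\Phi_{(k+1)K}]\lesssim q_k$:
\[
p_{j,k}\lesssim q_k+\sum_{l=0}^k2^{l-k-1}(q_{l-1}-q_l)=\sum_{i=0}^k2^{-i-1}q_{k-i}+2^{-k-1}.
\]
By (d), $q_l\lesssim p_{j-1,l}$, and the proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The coefficient of $Z^\mu$ in a product depends only on the coefficients of the factors at multi-indices $\mu'\le\mu$, and these have $\|\mu'\|\le\|\mu\|$. By (\ref{eq:G}), $\vb_t$ is therefore an explicit function of degree at most two of $\vb_{0,k}$. Also, $\vb_{\nu,\kappa}$ consists of two copies of $\vb_{t-1}$. Lemma~\ref{lem:fp} gives:
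\[
p_{0,k}\lesssim\PP[F_t]\quad\text{for }0\le k\le\kappa,\qquad\text{and}\qquad\PP[F_{t-1}]\lesssim p_{\nu,\kappa}.
\]
Let $\xi_1,\dots,\xi_\nu$ be independent, with $\Pr[\xi_j=i]=2^{-i-1}$ for $i\ge0$. Apply Proposition~\ref{prop:axis} to all $L^{O(1)}$ pairs $(j,k)$. Its right-hand side is a convex combination, so the error terms only add up over $j$. As $\PP[F_t]\ge0$, induction on $j$ gives
\[
p_{j,k}\lesssim\PP[F_t]+\Pr[\xi_1+\dots+\xi_j>k].
\]
Finally, $\Ex[(3/2)^{\xi_j}]=2$. By Markov's inequality and (\ref{eq:kappa}), $\Pr[\xi_1+\dots+\xi_\nu>\kappa]\le2^\nu(2/3)^\kappa\le\frac1{8T}$.
\end{proof}

\subsection{Extracting a Parallel Algorithm for $\cP$}\label{sec:boot}

It remains to show that Algorithm~\ref{algo:flatten} drives the depth down before the size gets out of hand.

\begin{theorem}\label{thm:main}
Let $\theta<1$ be a constant. Suppose that one of the following exists:
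\begin{enumerate}
\item[(i)] a solver for (\ref{eq:P}), or equivalently for (\ref{eq:C}), of depth $\epsilon^{-\theta}\log^{O(1)}(N/\epsilon)$;
\item[(ii)] for some fixed rational $\beta\in[0,1]$ and $\alpha=\epsilon^\beta$, a solver for minimizing (\ref{eq:falpha}) of depth $(\alpha\epsilon)^{-\theta/2}\log^{O(1)}(N/\epsilon)$.
\end{enumerate}
If its work is $N\cdot\poly(1/\epsilon,\log N)$, or more generally $N^{1+O(1/\log\log N)}\epsilon^{-O(1)}$, then $\cP=\NC$. If its work is $\poly(N/\epsilon)$, then $\PSPACE=\EXP$.
\end{theorem}
\begin{proof}
We may assume that $\theta>0$. Let $(\mA,E)$ come from Theorem~\ref{thm:reduction}. In case (i), take $\epsilon=\Theta(1/E)$ with $\epsilon\le\frac1{3E}$. In case (ii), take the largest $\epsilon$ such that $1/\epsilon$ and $1/\alpha$ are powers of two and $\sqrt{\alpha\epsilon}\le\frac1{24E}$. Then $\sqrt{\alpha\epsilon}=\Theta(1/E)$, and $\epsilon\le\alpha$ implies $3\epsilon\le\min\{\frac1{4\alpha E^2},\frac1{8E}\}$.

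In both cases $1/\epsilon=O(E^2)$, and the relative gap in Proposition~\ref{prop:smooth} is at least $3\epsilon$. Comparing the solver's answer with a threshold of $O(\log(N/\epsilon))$ bits therefore decides whether $\mA$ is exact or $\frac1E$-far, in depth $E^\theta\log^{O(1)}(NE)$. So each iteration of Algorithm~\ref{algo:flatten} preserves the output of $\cC$. It only writes down the new circuit, without running it, and so it is a map in $\NC$.

Let $2^{L_i}$ and $D_i$ be the size and the depth bound after $i$ iterations. Adding dummy gates, we may assume that $L_0=\ell$, $L_i\ge\ell$, and $D_i\le2^{L_i}$. There are $I=O(\log\ell)$ iterations, and $\vartheta^I\ell\le1$. By Theorem~\ref{thm:reduction}, $\log D_{i+1}\le\vartheta\log D_i+c\log L_i$ for a constant $c$, and thus:
\begin{equation}\label{eq:depth}
\log D_i\le\vartheta^i\ell+\frac c{1-\vartheta}\max_{j\le i}\log L_j .
\end{equation}

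\emph{Nearly-linear work.} The size bound of Theorem~\ref{thm:reduction} and the bound on the work give, after increasing $c$:
\[
L_{i+1}\le\Big(1+\frac c{\log\ell}\Big)L_i+c\log D_i .
\]
Suppose that $i<I$ and $L_0,\dots,L_i\le\ell^2$. Then (\ref{eq:depth}) gives $\sum_{j\le i}\log D_j\le\frac{\ell}{1-\vartheta}+O(\log^2\ell)$, and so
\[
L_{i+1}\le\Big(1+\frac c{\log\ell}\Big)^I\Big(\ell+c\sum_{j\le i}\log D_j\Big)=O(\ell),
\]
with a constant that does not depend on $i$. For large $\ell$ this is at most $\ell^2$, and by induction $L_i=O(\ell)$ for all $i\le I$. Hence every circuit that the algorithm builds has size polynomial in the original one, and $D_I=\ell^{O(1)}$ by (\ref{eq:depth}). The $O(\log\ell)$ iterations and the final evaluation thus take polynomial work and depth $\ell^{O(1)}$. The circuit value problem is in $\NC$, and $\cP=\NC$.

\emph{Polynomial work.} Now $L_{i+1}\le cL_i$, so $L_i\le c^I\ell=\ell^{O(1)}$, and again $D_I=\ell^{O(1)}$ by (\ref{eq:depth}). A map in $\NC$ can be computed in poly-logarithmic space, so each iteration takes space $\ell^{O(1)}$. The final circuit can be evaluated depth-first in space $O(D_IL_I)$. Composing these $I+1$ computations, with intermediate bits recomputed on demand, solves the circuit value problem in space $\ell^{O(1)}$. Every language in $\cP$ is then decidable in poly-logarithmic space, and padding inputs to exponential length gives $\EXP=\PSPACE$.
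\end{proof}

For a randomized solver with nearly-linear work and success probability $2/3$, the same proof places $\cP$ in bounded-error randomized $\NC$. In each iteration, one takes the majority of $O(\log I)$ copies of the solver and hard-wires fresh random bits into them.

\appendix
\section{Proofs for Section~\ref{sec:intro}}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Replace the wires leaving each gate by a balanced tree of copy gates. This gives a circuit with at most $3S$ gates, fan-out at most two, and depth $D'=O(D\log S)$. Give each gate two cells that differ in the last bit. Choose a permutation of the cells that, for each wire from $g$ to $g'$, sends a separate cell of $g$ to the cell of $g'$ reserved for that input.

A round applies this permutation and then writes into both cells of each gate the gate's function of their contents. The second action is one hypercube step. The first takes $O(p^2)$ steps: run Batcher's bitonic sorting network \cite{Bat68} on the destinations of the cells, and record which of its comparators swap. After $D'+1$ rounds, the cells of the output gate hold the output. Another $p$ steps copy it to every cell, and we append one identity step. The construction needs only sorting and indexing, so it is in $\NC$.
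\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
The matrices $\mA$ and $\mB$ map the non-negative orthant to the same cone, and $\innp{\ones,\mB\vx}=\Delta\innp{\ones,\vx}$. For a feasible point of the packing LP, $\Delta\innp{\ones,\vx}=m-\|\mB\vx-\ones\|_1$. This proves the first part.

For the second part, let $q=1+1/\alpha$ and $\psi(t)=t^q/q-t+1-1/q$. Substituting $\vx=\Delta^{-\alpha}\vz$:
\[
f_\alpha(\vx)=-v_\alpha+\Delta^{-1-\alpha}\sum_{i=1}^m\psi\big((\mB\vz)_i\big).
\]
The function $\psi$ is convex on $t\ge0$, with $\psi(1)=\psi'(1)=0$. So $\min f_\alpha=-v_\alpha$ when $\mA$ is exact.

By Bernoulli's inequality, $\psi''(t)=t^{1/\alpha-1}/\alpha\ge\frac1{2\alpha}$ for $t\ge1-\alpha/2$. Hence $\psi(t)\ge\phi(|t-1|)$, where $\phi(u)=\frac{u^2}{4\alpha}$ for $0\le u\le\frac\alpha2$ and $\phi(u)=\frac u4-\frac\alpha{16}$ for $u\ge\frac\alpha2$. The function $\phi$ is convex and increasing, and $\phi(u)\ge\min\{\frac{u^2}{4\alpha},\frac u8\}$. If $\mA$ is $\frac1E$-far, Jensen's inequality gives $\sum_i\psi((\mB\vz)_i)\ge m\,\phi(1/E)$. As $m\Delta^{-1-\alpha}\ge v_\alpha$, it follows that $f_\alpha(\vx)\ge-(1-\phi(1/E))\,v_\alpha$. Finally, $\min f_\alpha\le f_\alpha(\zeros)=0$.
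\end{proof}

\end{document}
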